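# Optimal deterministic complexity of affinely constrained optimization under global metric subregularity, with and without convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize an $L$-smooth, $\ell$-weakly convex function under the constraints $Mx=b$, where $\|M\|\le\Lambda$. We assume that the problem has a unique Karush–Kuhn–Tucker (KKT) point, that its primal part is a local minimizer, and that the gradient of the Lagrangian is globally metrically subregular with constant $\kappa$. When $\kappa L+\kappa^2\Lambda^2\ge18$, we prove that the dimension-free deterministic first-order complexity is
$$\Theta\Big((1+\kappa\ell)^{3/2}\sqrt{\kappa L+\kappa^2\Lambda^2}\,\log(1/\varepsilon)\Big).$$
The same formula holds with convex proximable terms. The dependence on $\kappa$ is linear for convex objectives and of order $\kappa^{5/2}$ for nonconvex ones.

## 1 Introduction

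### 1.1 Context, motivation, objectives, and contributions

Large constrained problems are commonly solved by methods that only evaluate gradients and multiply by the constraint matrix. Their linear convergence is usually explained by an error bound. For the problem
$$\min_x f(x)\quad\text{under the constraints}\quad Mx=b,$$
with Lagrangian $\mathcal L$ and KKT point $z^*$, this bound is metric subregularity:
$$\|z-z^*\|\le\kappa\|\nabla\mathcal L(z)\|\qquad\text{for all } z=(x,y).\tag{1.1}$$

The report [Source] studies the best rate that (1.1) allows for convex $f$. It derives a lower bound from a quadratic instance and an upper bound from Vũ's method, and leaves a gap between them. It also notes that its computation of $\kappa$ needs $\nabla\mathcal L$ to be linear, and it asks about harder instances and non-smooth terms.

Inequality (1.1) makes sense without convexity, and it excludes spurious stationary points. This suggests a broader question:

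> *How many first-order oracle calls does metric subregularity guarantee, and how much of that guarantee is owed to convexity?*

We answer it up to absolute constants, for deterministic algorithms in unrestricted dimension. Throughout, (1.1) is global and $x^*$ is a local minimizer. Corollary 1 shows that, if $\kappa L+\kappa^2\Lambda^2\ge18$, reducing the error by a factor $\varepsilon\le1/4$ takes
$$\Theta\Big((1+\kappa\ell)^{3/2}\sqrt{\kappa L+\kappa^2\Lambda^2}\,\log(1/\varepsilon)\Big)\tag{1.2}$$
calls. For $L=\Lambda=1$ and large $\kappa$, the cost of each digit of accuracy is as follows.

| | convex ($\ell=0$) | nonconvex ($\ell=1$) |
|---|---|---|
| no constraints | $\kappa^{1/2}$ | $\kappa^{2}$ |
| affine constraints | $\kappa$ | $\kappa^{5/2}$ |

The main contribution is the nonconvex lower bound in Theorem 2. It needs no linear span assumption, and it rests on a nonlinear instance for which we verify (1.1) at every primal-dual point. No quadratic instance can give this bound (Proposition 1). The upper bound, Theorem 1, combines known algorithms with a global property of the augmented Lagrangian (Lemma 1). The convex case of (1.2) needs only established techniques.

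Section 2 defines the problem classes and reviews the literature. Section 3 proves the upper bound and Section 4 the lower bound.

### 1.2 Preliminaries

The spaces $\mathcal X,\mathcal Y$ are Euclidean, and $\mathcal Y=\{0\}$ is allowed. We write $\Gamma_0$ for the proper, lower semicontinuous, convex functions and $t_+=\max\{t,0\}$. A function $\Psi$ is *$\ell$-weakly convex* if $\Psi+\frac\ell2\|\cdot\|^2\in\Gamma_0$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. We use four known facts.

**(F1) Moreau envelope.** Let $\Psi$ be $\ell$-weakly convex and $\lambda>\ell$. Then $\Psi+\lambda\|\cdot-x\|^2$ has a unique minimizer $Tx$, which is continuous in $x$. The minimal value $E(x)$ is $C^1$, and $\nabla E(x)=2\lambda(x-Tx)\in\partial\Psi(Tx)$.

**(F2) Acceleration** [Beck and Teboulle 2009]. Let $\Phi$ be the sum of a convex $L'$-smooth function and a function in $\Gamma_0$, with minimizer $\hat x$. After $j$ steps from $x_0$, FISTA has $\Phi(x_j)-\Phi(\hat x)\le2L'\|x_0-\hat x\|^2/j^2$.

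**(F3) Sliding** [Lan and Ouyang 2022]. Let $\Phi=\Phi_1+\Phi_2$ have a minimizer $\hat x$, where $\Phi_i$ is convex and $L_i$-smooth, and let $0<\eta\le\min\{L_1,L_2\}$. A point with $\Phi(x)-\Phi(\hat x)\le\eta\|x_0-\hat x\|^2$ can be computed with $O(\sqrt{L_i/\eta})$ evaluations of $\nabla\Phi_i$, for $i=1,2$.

**(F4) Mountain pass** [Ambrosetti and Rabinowitz 1973]. Let $E\in C^1(\mathcal X)$, and suppose that every sequence along which $\nabla E\to0$ has a convergent subsequence. If $E$ has a strict local minimizer that is not global, then $E$ has a second critical point.

## 2 Problem formulation and related work

### 2.1 Metric subregularity

As in [Source, (2.2)], we use the global form of the property with a unique solution. It is also called global *strong* metric subregularity.

**Definition 1.** A set-valued operator $F$ is *$\kappa$-subregular at $z^*$* if $0\in F(z^*)$ and $\|z-z^*\|\le\kappa\|e\|$ for all $z$ and all $e\in F(z)$.

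### 2.2 Problem formulation

Fix $0\le\ell\le L$, $\Lambda\ge0$ and $\kappa>0$. In both problems below, $f:\mathcal X\to\mathbb R$ is $L$-smooth and $\ell$-weakly convex, and $M:\mathcal X\to\mathcal Y$ is linear with $\|M\|\le\Lambda$.

**Problem 1 (Affine constraints).** Minimize $f(x)$ under $Mx=b$. The operator
$$\nabla\mathcal L(x,y)=(\nabla f(x)+M^\top y,\;Mx-b)$$
is $\kappa$-subregular at $z^*=(x^*,y^*)$, and $x^*$ is a local minimizer of the problem.

**Problem 2 (Composite terms).** Minimize $J(x)=f(x)+g(x)+h(Mx)$, where $g,h\in\Gamma_0$. The operator
$$F(x,y)=\big(\nabla f(x)+\partial g(x)+M^\top y\big)\times\big(Mx-\partial h^*(y)\big)$$
is $\kappa$-subregular at $z^*=(x^*,y^*)$, and $x^*$ is a local minimizer of $J$.

Problem 1 is the case $g=0$, $h=I_b$, where $I_b$ is the indicator of $\{b\}$.

An oracle call returns $f(x)$, $\nabla f(x)$, $Mx$, $M^\top y$, $\operatorname{prox}_{\tau g}(x)$ and $\operatorname{prox}_{\tau' h^*}(y)$, for arguments chosen by the algorithm. In Problem 1 the proximity operators reveal only $b$. There we also count separately the *gradient calls*, which return $f(x)$ and $\nabla f(x)$, and the *products* with $M$ or $M^\top$.

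Algorithms are deterministic, know $(\ell,L,\Lambda,\kappa)$, and are otherwise arbitrary. The *complexity* of a class is the least number of calls that guarantees $\|z-z^*\|\le\varepsilon\|z_0-z^*\|$ on all its instances, in every dimension. In the lower bounds we take $z_0=0$.

Multiplying $f,g,h^*,M$ by $\kappa$ multiplies $F$ by $\kappa$ and preserves $z^*$. **In the proofs we therefore take $\kappa=1$.** The general statements follow on replacing $(\ell,L,\Lambda)$ by $(\kappa\ell,\kappa L,\kappa\Lambda)$.

### 2.3 Primal-dual optimization algorithms

For convex problems, restarts turn error bounds into fast linear rates [Applegate et al. 2023; Fercoq 2023; Aybat and Wang 2026]. Optimal methods for strongly convex objectives under affine constraints are given in [Salim et al. 2022; Li and Grigas 2026].

Without convexity, local linear convergence is known for the method of multipliers [Fernández and Solodov 2012] and for more recent schemes [Curtis, Guo, and Robinson 2026]. Global analyses mostly concern approximate stationarity, for instance the $\tilde O(\varepsilon^{-5/2})$ bound of [Lin, Ma, and Xu 2022]. See [Li et al. 2026] for recent upper and lower bounds of that kind. Our inner loop is the accelerated proximal point scheme used in [Carmon et al. 2018; Kong, Melo, and Monteiro 2019].

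### 2.4 Lower complexity bounds literature

Our construction borrows three ideas.

- Chains of coordinates that unlock one another come from [Carmon et al. 2020].
- Geometrically decreasing amplitudes were used by [Yue, Fang, and Lin 2023] to prove $\Omega((L/\mu)\log(1/\varepsilon))$ under the Polyak–Łojasiewicz inequality with constant $\mu$.
- Slowing a nonconvex chain with linear links appears in [Zhang et al. 2021; Li et al. 2021] for minimax problems and in [Liu, Lin, and Xu 2023] for affine constraints.

The Polyak–Łojasiewicz inequality gives an error bound with $\kappa=1/\mu$, so the stated bound of Yue, Fang, and Lin is linear in $\kappa L$. A quadratic lower bound under a restricted secant inequality is proved in [Guille-Escuret et al. 2022], for a class that does not require a Lipschitz gradient.

These works do not control the constant in (1.1) for a constrained problem. Doing so is the main difficulty, because (1.1) must also hold at infeasible points and must bound the multiplier.

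## 3 Linear upper bound of an augmented Lagrangian method

### 3.1 The augmented Lagrangian under metric subregularity

Consider Problem 2 with $\kappa=1$, and put $\lambda=1+\ell$ and $J^*=J(x^*)$. For $\beta>0$ and $\bar y\in\mathcal Y$, define
$$\Psi_{\beta,\bar y}(x)=f(x)+g(x)+\max_y\Big\{\langle y,Mx\rangle-h^*(y)-\tfrac1{2\beta}\|y-\bar y\|^2\Big\}.$$
The maximum is a convex $\beta$-smooth function of $Mx$. Its gradient with respect to $Mx$ is the maximizer $y(x)=\operatorname{prox}_{\beta h^*}(\bar y+\beta Mx)$.

If $e\in\partial\Psi_{\beta,\bar y}(x)$, then $(e,(y(x)-\bar y)/\beta)\in F(x,y(x))$. Hence
$$\|x-x^*\|^2+\|y(x)-y^*\|^2\le\|e\|^2+\beta^{-2}\|y(x)-\bar y\|^2.\tag{3.1}$$

A nonconvex augmented Lagrangian may be unbounded below. The next lemma excludes this as soon as the penalty reaches the constant of subregularity.

**Lemma 1.** For all $x$,
$$\Psi_{1,y^*}(x)\ge J^*+\frac{\lambda}{(1+2\lambda)^2}\|x-x^*\|^2.$$

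*Proof.* Write $\Psi_\beta=\Psi_{\beta,y^*}-J^*$ for $\beta\ge1$. Since $y(x^*)=y^*$, we have $\Psi_\beta(x^*)=0$ and $0\in\partial\Psi_\beta(x^*)$. By (3.1),
$$\|x-x^*\|\le\|e\|\qquad\text{for all } e\in\partial\Psi_\beta(x).\tag{3.2}$$
With $T$ and $E$ defined from $\Psi_\beta$ by (F1), this gives
$$\|x-x^*\|\le(1+2\lambda)\|x-Tx\|=\tfrac{1+2\lambda}{2\lambda}\|\nabla E(x)\|.\tag{3.3}$$

*Step 1: for large $\beta$, $x^*$ is a strict local minimizer of $\Psi_\beta$.* Let $B_\eta$ be the closed ball of radius $\eta$ around $x^*$, with $\eta$ chosen so that $J\ge J^*$ on $B_{2\eta}$. Minimize $\Psi_\beta+\frac14\operatorname{dist}(\cdot,B_\eta)^2$ over $B_{2\eta}$. The minimal value is at most $0$.

Suppose that minimizers lie on the boundary for arbitrarily large $\beta$, and let $\tilde x$ be a cluster point of them. The functions $\Psi_\beta$ are lower semicontinuous and increase pointwise to $J-J^*$. Therefore $J(\tilde x)-J^*\le-\eta^2/4$, a contradiction.

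So, for large $\beta$, every minimizer $x$ is interior. It then admits $e\in\partial\Psi_\beta(x)$ with $\|e\|\le\frac12\|x-x^*\|$, and (3.2) forces $x=x^*$. Thus $\Psi_\beta>0$ on $B_\eta\setminus\{x^*\}$.

*Step 2: for such $\beta$, $\Psi_\beta\ge0$ everywhere.* Since $T$ is continuous and $Tx^*=x^*$, the point $x^*$ is a strict local minimizer of $E$, with $E(x^*)=0$. By (3.3), every sequence with $\nabla E\to0$ converges to $x^*$, so there is no other critical point. Now (F4) gives $\Psi_\beta\ge E\ge0$.

*Step 3: decreasing $\beta$.* Whenever $\beta\ge1$ and $\Psi_\beta\ge0$, (3.3) gives
$$\Psi_\beta(x)\ge E(x)\ge\lambda\|x-Tx\|^2\ge\tfrac{\lambda}{(1+2\lambda)^2}\|x-x^*\|^2.\tag{3.4}$$
The maximizer in $\Psi_\beta$ satisfies $\|y(x)-y^*\|\le\beta\Lambda\|x-x^*\|$. Using it as a candidate in $\Psi_{\beta'}$, for $\beta'<\beta$, we get
$$\Psi_\beta(x)\ge\Psi_{\beta'}(x)\ge\Psi_\beta(x)-\tfrac12\big(\tfrac1{\beta'}-\tfrac1\beta\big)\beta^2\Lambda^2\|x-x^*\|^2.$$
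Hence $\{\beta\ge1:\Psi_\beta\ge0\}$ is a closed half-line. If its endpoint exceeded $1$, the last inequality and (3.4) would put a smaller $\beta'$ in the set. So (3.4) holds for $\beta=1$. ∎

In particular, $x^*$ is a global minimizer, because $J\ge\Psi_{1,y^*}$.

### 3.2 Iterates and convergence

One *stage* of the method maps $\bar z=(\bar x,\bar y)$ to a point $z^+$. Let $\Psi=\Psi_{9,\bar y}$, $x_0=\bar x$ and $I=\lceil(46\lambda)^2\rceil$.

1. For $t=0,\dots,I-1$, let $\Phi_t=\Psi+\lambda\|\cdot-x_t\|^2$. Obtain $x_{t+1}$ by $\big\lceil4\sqrt{(L+2\lambda+9\Lambda^2)/\lambda}\,\big\rceil$ steps of FISTA on $\Phi_t$, started at $x_t$.
2. Choose $\tau$ minimizing $\|x_{\tau+1}-x_\tau\|$, and return $z^+=(x_{\tau+1},y(x_{\tau+1}))$.

**Theorem 1 (Upper bound).** On Problem 2, every stage satisfies $\|z^+-z^*\|\le\frac12\|\bar z-z^*\|$. For $\varepsilon\le1/2$, the complexity is therefore
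$$O\Big((1+\kappa\ell)^{3/2}\sqrt{1+\kappa L+\kappa^2\Lambda^2}\,\log(1/\varepsilon)\Big).$$
On Problem 1, a stage with the same guarantee can be carried out with $O\big((1+\kappa\ell)^{3/2}\sqrt{1+\kappa L}\big)$ gradient calls and $O\big((1+\kappa\ell)^{3/2}\sqrt{1+\kappa\ell+\kappa^2\Lambda^2}\big)$ products.

*Proof.* Let $R=\|\bar z-z^*\|$, let $\hat x_t$ minimize $\Phi_t$, and put $d_t=\|x_t-\hat x_t\|$. The function $f+\lambda\|\cdot-x_t\|^2$ is $\lambda$-strongly convex, and the maximum in $\Psi$ is convex and $9$-smooth in $Mx$. Together with (F2), this gives
$$\tfrac\lambda2\|x_{t+1}-\hat x_t\|^2+\tfrac1{18}\|y(x_{t+1})-y(\hat x_t)\|^2\le\Phi_t(x_{t+1})-\Phi_t(\hat x_t)\le\tfrac\lambda8d_t^2.\tag{3.5}$$
Thus $\|x_{t+1}-\hat x_t\|\le d_t/2$ and $\|y(x_{t+1})-y(\hat x_t)\|\le\frac32\sqrt\lambda\,d_t$.

Put $E_t=\min\Phi_t$. Then
$$E_{t+1}\le\Psi(\hat x_t)+\tfrac\lambda4d_t^2=E_t-\tfrac34\lambda d_t^2,\qquad E_0\le\Psi(x^*)+\lambda R^2\le J^*+\lambda R^2.$$
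Since $\frac1{18}\|y-\bar y\|^2\le\frac12\|y-y^*\|^2+\frac1{16}\|\bar y-y^*\|^2$, Lemma 1 gives $\Psi\ge J^*-R^2/16$. Summing, we get $\sum_{t<I}d_t^2\le\frac32R^2$.

Because $\|x_{t+1}-x_t\|\in[d_t/2,\,3d_t/2]$, the selected index satisfies
$$d_\tau\le3\min_td_t\le4R/\sqrt I.$$

Let $\hat z=(\hat x_\tau,y(\hat x_\tau))$ and $\hat R=\|\hat z-z^*\|$. As $2\lambda(x_\tau-\hat x_\tau)\in\partial\Psi(\hat x_\tau)$, inequality (3.1) gives $\hat R\le2\lambda d_\tau+(\hat R+R)/9$. Equivalently, $\hat R\le\frac94\lambda d_\tau+R/8$. Also $\|z^+-\hat z\|\le2\lambda d_\tau$. Therefore
$$\|z^+-z^*\|\le\tfrac{17}4\lambda d_\tau+\tfrac R8\le\big(\tfrac{17}{46}+\tfrac18\big)R\le\tfrac R2.$$
The number of calls follows from $I=O(\lambda^2)$ and $\lambda\le1+L$.

For Problem 1, obtain the last inequality of (3.5) from (F3) instead. Take $\eta=\lambda/8$, and split $\Phi_t$ into $f+\lambda\|\cdot-x_t\|^2$ and the remainder, with constants $L+2\lambda$ and $\lambda+9\Lambda^2$. ∎

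## 4 Lower bound analysis

### 4.1 Problem with a difficult objective and difficult constraints

The instance is a chain of links. Link $i$ has an input $u_i$ and an output $v_i$. The objective pushes $u_i$ forward only after $v_{i-1}$ has moved, and the constraints copy $u_i$ to $v_i$ through $w$ equations.

This alone would give a poor constant $\kappa$, because violating the constraints of one link would stop the chain at an almost stationary point. We therefore add a *repair term*, which keeps pushing $u_i$ until $v_i$ follows. The term creates multipliers along the completed links. To keep their norm small, it fades over a window of $n$ links.

**The objective.** Fix integers $n\ge2$, $w\ge1$ and $N\ge1$. Put
$$\vartheta=1-n^{-2},\qquad a_i=\vartheta^{(i-1)/2}\quad(1\le i\le N).$$
Fix once and for all three scalar functions:

- a $C^\infty$ nonincreasing function $\gamma$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[\frac14,\infty)$;
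- a $C^\infty$ function $\phi$ with $0\le\phi'\le1$, $\phi'=0$ on $(-\infty,\frac14]$ and $\phi'=1$ on $[\frac12,\infty)$;
- the function $\sigma(s)=\int_{-\infty}^s(1-|\tau|)_+\,d\tau$, which takes values in $[0,1]$.

For $u,v\in\mathbb R^N$, write $s_i=u_i/a_i$, $t_i=v_i/a_i$ and $t_0=1$. Define
$$m_i=\frac1n\sum_{j=\max\{1,i-n+1\}}^{i}\big(\phi(t_j)-\phi(s_j)\big),$$
$$H(u,v)=\sum_{i=1}^Na_i^2\Big[\tfrac12(1-s_i)_+^2+\tfrac12(t_i-1)_+^2+\gamma(t_{i-1})\sigma(s_i)+\gamma(t_i)\sigma(m_i)\Big].\tag{4.1}$$
The last summand is the repair term. We have $H\ge0=H(a,a)$.

Introduce
$$\delta_i=(1-s_i)_+-\gamma(t_{i-1})\sigma'(s_i),\qquad\omega_i=\frac1n\sum_{j=i}^{\min\{N,i+n-1\}}\vartheta^{j-i}\gamma(t_j)\sigma'(m_j).$$
Let $\zeta_i=\sigma(m_i)+\vartheta\sigma(s_{i+1})\ge0$, omitting the second term when $i=N$. Differentiation gives
$$\begin{aligned}\partial_{u_i}H&=-a_i\big[\delta_i+\omega_i\phi'(s_i)\big],\\ \partial_{v_i}H&=a_i\big[(t_i-1)_++\omega_i\phi'(t_i)+\gamma'(t_i)\zeta_i\big].\end{aligned}\tag{4.2}$$
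Since $0\le\sigma'(s)\le\min\{1,(1-s)_+\}$, we have $0\le\omega_i\le1$ and
$$\big(1-\gamma(t_{i-1})\big)(1-s_i)_+\le\delta_i\le(1-s_i)_+\le\delta_i+1.\tag{4.3}$$

**The constraints.** The primal variable is $x=(x_{i,j})$, with $1\le i\le N$ and $0\le j\le w$. We set $u_i=x_{i,0}$ and $v_i=x_{i,w}$, and regard $H$ as a function of $x$.

Let $\pi_0=\pi_w=1$ and $\pi_j=w^{-1/2}$ for $0<j<w$, so that $\|\pi\|^2\le3$. Define
$$(Dx)_{i,j}=\sqrt w\,\Big(\frac{x_{i,j}}{\pi_j}-\frac{x_{i,j-1}}{\pi_{j-1}}\Big),\qquad1\le j\le w.$$
The vector $\pi$, placed on any one link, lies in $\ker D$.

**The solution.** The point $x^*_{i,j}=a_i\pi_j$ satisfies $Dx^*=0$ and minimizes $H$ over the whole space. In particular, $\nabla H(x^*)=0$.

### 4.2 Smoothness and spectral bounds

**Lemma 2.** $\nabla H$ is Lipschitz with an absolute constant $L_H$.

*Proof.* Use the norm $\|\xi\|_a^2=\sum_ia_i^2\xi_i^2$. It suffices to show that the two vectors of brackets in (4.2) are Lipschitz functions of $(s,t)$ in this norm.

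The shifts $\xi\mapsto(\xi_{i-1})_i$ and $\xi\mapsto(\xi_{i+1})_i$, padded with zeros, have norms at most $1$ and $\vartheta^{-1/2}\le2$. Let $A$ be the average of the powers $0,\dots,n-1$ of the first shift. Then $A$ and its adjoint $A^*$ for $\|\cdot\|_a$ have norm at most $1$, and
$$m=A\big(\phi(t)-\phi(s)\big),\qquad\omega=A^*\big(\gamma(t)\sigma'(m)\big),$$
with coordinatewise operations.

A coordinatewise product of two Lipschitz maps with bounded entries is Lipschitz. Every product in $\omega$, $\delta$ and (4.2) is of this kind, with absolute bounds. ∎

**Lemma 3.** We have $\|D\|\le2w$. Moreover, for all $x$ and $y$,
$$\|u-v\|\le\|Dx\|,\qquad\|x\|\le\sqrt3\,(\|u\|+\|Dx\|),\qquad\|y\|\le\sqrt3\,\|D^\top y\|.$$

*Proof.* The bound on $\|D\|$ follows from $1/\pi_j\le\sqrt w$. Telescoping and the Cauchy–Schwarz inequality give $|x_{i,j}/\pi_j-u_i|\le\|(Dx)_{i,\cdot}\|$. With $\|\pi\|^2\le3$, this proves the first two inequalities.

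Given $y$, solve $Dx=y$ with $u=0$. Then $\|y\|^2=\langle x,D^\top y\rangle\le\sqrt3\,\|y\|\,\|D^\top y\|$. ∎

### 4.3 The constant of metric subregularity

The next lemma is the core of the construction. It measures infeasibility with the small weight $1/\sqrt n$, which the repair term makes possible.

**Lemma 4.** For any $u,v\in\mathbb R^N$, let
$$p=u-v,\qquad q=\nabla_uH+\nabla_vH,\qquad r=\max\{\|q\|,\ \|p\|/\sqrt n\}.$$
Then
$$\|\nabla H(u,v)\|\le14\sqrt n\,r\qquad\text{and}\qquad\|u-a\|\le62\,n\,r.$$

*Proof.* Put
$$P_i=|s_i-t_i|,\qquad Q_i=|q_i|/a_i,\qquad G_i=\big(|\partial_{u_i}H|+|\partial_{v_i}H|\big)/a_i.$$
Call $i$ *pending* if $t_i<\frac14$, and *delivered* otherwise. Call $i$ a *front* if it is pending and $\gamma(t_{i-1})\le\frac12$.

*Step 1: pending indices.* Here $(t_i-1)_+=\phi'(t_i)=0$, so both derivatives in (4.2) are nonpositive. Hence
$$G_i=Q_i\ge\delta_i+\omega_i\phi'(s_i).$$
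Suppose that $i$ is a front. If $s_i\le\frac12$, then $\delta_i\ge\frac14$ by (4.3). If $s_i>\frac12$, then $\phi'(s_i)=1$ and $P_i\ge\frac14$. In both cases,
$$\omega_i\le4Q_i\qquad\text{and}\qquad P_i+Q_i\ge\tfrac14.\tag{4.4}$$

*Step 2: delivered indices.* Here $\gamma(t_i)=\gamma'(t_i)=0$, so $|(t_i-1)_+-\delta_i|\le Q_i+\omega_i$. If $(t_i-1)_+$ and $\delta_i$ are both positive, then $s_i<1<t_i$ and their sum is at most $P_i$. In every case their sum is at most $P_i+Q_i+\omega_i$. Thus
$$G_i\le P_i+Q_i+3\omega_i.$$

Suppose that $i$ is delivered and $\omega_i>0$. Only pending indices contribute to $\omega_i$, so the first pending index $j>i$ exists and satisfies $j<i+n$. It is a front.

Every index that contributes to $\omega_i$ also appears in $\omega_j$, so $\omega_i\le\vartheta^{j-i}\omega_j$. By (4.4),
$$a_i\omega_i\le a_j\omega_j\le4|q_j|.$$
Each $j$ arises from at most $n$ indices $i$. Hence $\sum_{i\text{ delivered}}a_i^2\omega_i^2\le16n\|q\|^2$. Combining this with Step 1,
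$$\|\nabla H\|\le\|G\|_a\le\|p\|+\|q\|+12\sqrt n\,\|q\|\le14\sqrt n\,r.\tag{4.5}$$

*Step 3: reduction to the locked links.* Let $S=\{i\ge1:\gamma(t_i)>\frac12\}$. By (4.2), $\delta_i\le G_i$ and $(t_i-1)_+\le G_i$.

If $s_i\ge1$, then $s_i-1\le G_i+P_i$. If $s_i<1$, then (4.3) gives $1-s_i\le2G_i$ when $i-1\notin S$, and $1-s_i\le G_i+1$ otherwise. Since $a_i\le a_{i-1}$,
$$\|u-a\|\le2\|G\|_a+\|p\|+\Big(\sum_{i\in S}a_i^2\Big)^{1/2}.\tag{4.6}$$

*Step 4: the size of $S$.* Split $S$ into maximal intervals. The first index of each interval is a front.

An interval that starts at $i$ and has fewer than $n$ elements contributes at most $na_i^2$ to the sum. By (4.4), this is at most $16n(|p_i|+|q_i|)^2$. Together, the short intervals contribute at most
$$16n(\|p\|+\|q\|)^2\le64n^2r^2.$$

If some interval has at least $n$ elements, let $i$ be the start of the first such interval. Together, the long intervals contribute at most $\sum_{j\ge i}a_j^2\le n^2a_i^2$. We claim that $a_i\le32r$. Note that $\vartheta^n\ge1-1/n\ge\frac12$, and distinguish two cases.

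- Suppose that $|m_j|\le\frac12$ for all $j\in[i,i+n)$. Then each of the factors $\vartheta^{j-i}$, $\gamma(t_j)$, $\sigma'(m_j)$ is at least $\frac12$. So $\omega_i\ge\frac18$, and (4.4) gives $a_i\le32|q_i|\le32r$.
- Otherwise, some $j\in[i,i+n)$ satisfies
$$\frac12<|m_j|\le\frac1n\sum_{l=\max\{1,j-n+1\}}^{j}P_l\le\frac{\|p\|}{a_j\sqrt n}.$$
Then $a_i\le\sqrt2\,a_j\le3r$.

Consequently $\sum_{i\in S}a_i^2\le(64+32^2)n^2r^2\le(33nr)^2$. Inserting this and (4.5) into (4.6) completes the proof. ∎

**Lemma 5.** With $K=250$, for all $x$ and $y$,
$$\|x-x^*\|+\sqrt n\,\|y\|\le K\big(n\|\nabla H(x)+D^\top y\|+\sqrt n\,\|Dx\|\big).\tag{4.7}$$

*Proof.* Let $e=\nabla H(x)+D^\top y$ and $\rho=\|e\|+\|Dx\|/\sqrt n$. Since $\pi$ lies in the kernel of each link, $q_i=\langle\pi,e_{i,\cdot}\rangle$. Together with Lemma 3, this gives $r\le\sqrt3\,\rho$. Lemmas 3 and 4 then give
$$\|y\|\le\sqrt3\,(\|e\|+\|\nabla H(x)\|)\le44\sqrt n\,\rho,$$
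$$\|x-x^*\|\le\sqrt3\,(\|u-a\|+\|Dx\|)\le188\,n\rho.\qquad∎$$

We obtain two instances of Problem 1 with $\kappa=1$. Put $C_0=2KL_H+16K^2$.

**Instance M.** Take $f=2KnH$, $M=2K\sqrt n\,D$ and $b=0$, with $z^*=(x^*,0)$. Then
$$\nabla\mathcal L(x,\sqrt n\,y)=2K\big(n(\nabla H(x)+D^\top y),\ \sqrt n\,Dx\big),$$
so (4.7) gives $\|z-z^*\|\le\|\nabla\mathcal L(z)\|$ for all $z$. The function $f$ is $C_0n$-smooth, hence $C_0n$-weakly convex, and $\|M\|^2\le C_0nw^2$.

**Instance G.** Take $f(x)=Kn\big(H(x)+\frac K2\|Dx\|^2\big)$, with no constraints. Setting $y=KDx$ in (4.7) gives $\|x-x^*\|\le\|\nabla f(x)\|$. The function $f$ is $C_0n$-weakly convex and $C_0nw^2$-smooth.

### 4.4 Propagation of information

Give the coordinates $x_{i,j}$ and $y_{i,j}$ the *level* $(i-1)w+j$. Let $X_k$ and $Y_k$ be spanned by the primal and dual coordinates of level at most $k$. Note that $v_i$ and $u_{i+1}$ have the same level.

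By (4.2), $v_i=0$ implies $\partial_{v_i}H=0$, and $v_i=u_{i+1}=0$ implies $\partial_{u_{i+1}}H=0$. Therefore
$$\nabla H(X_k)\subseteq X_k,\qquad DX_k\subseteq Y_{k+1},\qquad D^\top Y_k\subseteq X_k.\tag{4.8}$$

Vectors in $X_k$ vanish on all links after the first $j=\lfloor k/w\rfloor+1$. Those links carry a fraction $(\vartheta^j-\vartheta^N)/(1-\vartheta^N)$ of $\|x^*\|^2$. Since $\vartheta\ge\max\{\frac34,e^{-2/n^2}\}$, choosing $N$ large gives
$$\operatorname{dist}(x^*,X_k)\ge\tfrac12e^{-k/(n^2w)}\|x^*\|.\tag{4.9}$$

The following resisting oracle argument, in the manner of [Nemirovsky 1992], removes the need for a span assumption.

**Lemma 6.** Consider an instance of Problem 1 with $\kappa=1$, and increasing subspaces $X_j$, $Y_j$. Assume one of the following.

- **(G)** There are no constraints, $L\ge1$, and $\nabla f(X_j)\subseteq X_{j+1}$. The *counted* calls are the gradient calls.
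- **(M)** We have $\Lambda\ge1$, $b\in Y_0$, $\nabla f(X_j)\subseteq X_j$, $MX_j\subseteq Y_{j+1}$ and $M^\top Y_j\subseteq X_{j+1}$. The counted calls are the products.

Let a deterministic algorithm make at most $k'$ gradient calls and products in total, of which at most $k$ are counted. Then there is an instance of the same class, with the same $\|z^*\|$, on which its primal error is at least $\operatorname{dist}(x^*,X_k)$.

*Proof.* Add variables $x'\in\mathbb R^{k'+1}$. In case (G), add $\frac12\|x'\|^2$ to $f$. In case (M), add the constraints $x'=0$. The padded instance belongs to the class, and so does each of its rotations $(f\circ U,\,V^\top MU,\,V^\top b)$.

We construct the orthogonal maps $U,V$ during the run, with the following invariant. After $j$ counted calls, $U^{-1}$ is fixed on $X_j\oplus W$ and $V^{-1}$ is fixed on $Y_j\oplus W$. Here $W\subseteq\mathbb R^{k'+1}$ has dimension at most the number of calls made. Initially $W=\{0\}$, and in case (G) we omit $V$.

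Suppose that a query has a nonzero component orthogonal to the image fixed so far. Add a new orthogonal unit vector to $W$, and let the relevant isometry send it to the direction of that component. In the padded coordinates, the query now lies in $X_j\oplus W$ or $Y_j\oplus W$.

The answer lies in $X_{j'}\oplus W$ or $Y_{j'}\oplus W$, where $j'=j+1$ for a counted call and $j'=j$ otherwise. Extend both isometries to these subspaces and return the answer. Later choices do not change it.

Treat the output as one more query, and then complete $U$ and $V$. In the padded coordinates the output lies in $X_k\oplus\mathbb R^{k'+1}$, while the solution is $(x^*,0)$. ∎

### 4.5 Complexity lower bound

**Theorem 2 (Lower bound).** There is an absolute constant $C$ with the following property. Fix $0\le\ell\le L$, $\Lambda$, $\kappa$, and a deterministic algorithm whose total number of calls is bounded independently of the dimension. Denote its primal output by $\hat x$.

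**(i)** Suppose that $\kappa L\ge9$ and that the algorithm makes at most $k$ gradient calls. Then, on some unconstrained instance of Problem 1,
$$\|\hat x-x^*\|\ge\frac12\exp\Big(-\frac{Ck}{(1+\kappa\ell)^{3/2}\sqrt{\kappa L}}\Big)\|z_0-z^*\|.$$

**(ii)** Suppose that $\kappa^2\Lambda^2\ge\max\{9,\kappa\ell\}$ and that the algorithm makes at most $k$ products. Then, on some instance of Problem 1,
$$\|\hat x-x^*\|\ge\frac12\exp\Big(-\frac{Ck}{(1+\kappa\ell)^{3/2}\,\kappa\Lambda}\Big)\|z_0-z^*\|.$$

*Proof.* Take $\kappa=1$. Put $\Gamma=\sqrt L$ in case (i) and $\Gamma=\Lambda$ in case (ii). In both cases $\Gamma^2\ge\max\{9,\ell\}$.

*Suppose that $\ell\ge2C_0$.* Choose
$$n=\lfloor\ell/C_0\rfloor\ge2,\qquad w=\lfloor\Gamma/\sqrt\ell\rfloor\ge1.$$
Then $C_0n\le\ell$ and $C_0nw^2\le\Gamma^2$. So Instance G belongs to the class in case (i), and Instance M does in case (ii). By (4.8), Lemma 6 applies. The result follows from (4.9), because
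$$n^2w\ge\frac{\ell^{3/2}\,\Gamma}{8C_0^2}\qquad\text{and}\qquad\ell\ge\frac{1+\ell}2.$$

*Suppose that $\ell<2C_0$.* The factor $(1+\ell)^{3/2}$ is now bounded, and the convex instance of [Source, Section 4.1] suffices. Let $\varrho=3/\Gamma\le1$. Let $B$ be the bidiagonal matrix with $1+\varrho$ on the diagonal and $-1$ below it. Its singular values lie in $[\varrho,3]$.

In case (i), take $f(x)=\|Bx-e_1\|^2/(2\varrho^2)$. In case (ii), take $f=0$, $M=B/\varrho$ and $b=e_1/\varrho$. Each instance belongs to its class, with $x^*_i=(1+\varrho)^{-i}$ and $y^*=0$.

Lemma 6 applies with $X_j=\operatorname{span}\{e_1,\dots,e_j\}$ and $Y_j=X_{j+1}$. In large dimension, $\operatorname{dist}(x^*,X_k)\ge\frac12e^{-\varrho k}\|x^*\|$, which proves the claim. ∎

**Corollary 1 (Optimal complexity).** If $\kappa L+\kappa^2\Lambda^2\ge18$ and $\varepsilon\le1/4$, then the deterministic complexity of both Problem 1 and Problem 2 is (1.2).

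*Proof.* Theorem 1 gives the upper bound. If $\kappa L\ge\kappa^2\Lambda^2$, Theorem 2(i) applies. Otherwise $\kappa^2\Lambda^2\ge\max\{9,\kappa L\}\ge\kappa\ell$, and Theorem 2(ii) applies. An oracle call contains one gradient call and two products, and $\log\frac1{2\varepsilon}\ge\frac12\log\frac1\varepsilon$. ∎

When the parameter conditions of both parts of Theorem 2 hold, the two separate counts in Theorem 1 are also optimal, and one algorithm attains both.

### 4.6 Comparisons and discussion

For $\ell=0$, Corollary 1 closes the gap of [Source] up to an absolute constant in the exponent. Its bidiagonal instance, once rescaled, has the optimal order whenever $\kappa^2\Lambda^2\ge\kappa L$. Convex proximable terms do not increase the complexity.

Without constraints and with $\ell=L$, the complexity is $\Theta(\kappa^2L^2\log(1/\varepsilon))$. The usual analysis of gradient descent converts the error bound into a Polyak–Łojasiewicz inequality with constant $1/(\kappa^2L)$ [Karimi, Nutini, and Schmidt 2016]. Theorem 2(i) shows that no deterministic method avoids the resulting square.

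Finally, the factor $(1+\kappa\ell)^{3/2}$ arises because (1.1) compares $z$ with a single point. It disappears under the corresponding two-point inequality.

**Proposition 1.** Suppose that an instance of Problem 1 satisfies
$$\|z-z'\|\le\kappa\|\nabla\mathcal L(z)-\nabla\mathcal L(z')\|\qquad\text{for all } z,z'.$$
This holds in particular whenever $f$ is quadratic. Then, for $\varepsilon\le1/2$, $O\big(\sqrt{1+\kappa L+\kappa^2\Lambda^2}\,\log(1/\varepsilon)\big)$ calls suffice, whatever the value of $\ell$.

*Proof.* Take $\kappa=1$ and $\Psi=\Psi_{1,y^*}$. Applying the hypothesis to the points $(x,\,y^*+Mx-b)$ gives $\|x-x'\|\le\|\nabla\Psi(x)-\nabla\Psi(x')\|$. So $\nabla\Psi$ is injective.

By Lemma 1, for every $x$ the function $\Psi-\langle\nabla\Psi(x),\cdot\rangle$ attains its minimum. By injectivity it does so at $x$. Thus $\Psi$ is convex, and so is $\tilde f=f+\frac12\|M\cdot-\,b\|^2$.

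The Lagrangian built from $\tilde f$ satisfies $\nabla\tilde{\mathcal L}(x,y)=\nabla\mathcal L(x,\,y+Mx-b)$. Therefore
$$\|z-z^*\|\le\|\nabla\tilde{\mathcal L}(z)\|+\|Mx-b\|\le2\|\nabla\tilde{\mathcal L}(z)\|.$$
Apply Theorem 1 to $\tilde f$, with parameters $(0,\,L+\Lambda^2,\,\Lambda,\,2)$. ∎

## 5 Conclusions

We determined, up to absolute constants, the deterministic first-order complexity of problems whose KKT operator is globally subregular at a unique point with a locally minimizing primal part. An augmented Lagrangian method with a penalty proportional to $\kappa$ is optimal. Negative curvature costs a factor $(1+\kappa\ell)^{3/2}$, and quadratic instances cannot reveal this cost.

The following questions remain open:

- Does Theorem 2 hold for randomized algorithms?
- What is the complexity of nonconvex problems with many solutions, whose multipliers may vary over the solution set?
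- How many products are needed, counted separately, when $\kappa^2\Lambda^2<\kappa\ell$?

## Bibliography

[Source] The report on upper and lower complexity bounds for affinely constrained convex optimization under metric subregularity from which this work starts. Its numbering is used in our references to it.

Ambrosetti, A. and P. H. Rabinowitz (1973). "Dual variational methods in critical point theory and applications". *J. Funct. Anal.* 14.

Applegate, D., O. Hinder, H. Lu, and M. Lubin (2023). "Faster first-order primal-dual methods for linear programming using restarts and sharpness". *Math. Program.* 201.

Aybat, N. S. and J. Wang (2026). "Restarted accelerated primal-dual algorithms with adaptive stepsizes for nonlinear conic constrained convex optimization". arXiv:2605.29291.

Beck, A. and M. Teboulle (2009). "A fast iterative shrinkage-thresholding algorithm for linear inverse problems". *SIAM J. Imaging Sci.* 2.

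Carmon, Y., J. Duchi, O. Hinder, and A. Sidford (2018). "Accelerated methods for nonconvex optimization". *SIAM J. Optim.* 28.

Carmon, Y., J. Duchi, O. Hinder, and A. Sidford (2020). "Lower bounds for finding stationary points I". *Math. Program.* 184.

Curtis, F. E., L. Guo, and D. P. Robinson (2026). "A local-linearly convergent algorithm for nonconvex equality-constrained optimization". arXiv:2608.12665.

Fercoq, O. (2023). "Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient". *Open J. Math. Optim.* 4.

Fernández, D. and M. Solodov (2012). "Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition". *SIAM J. Optim.* 22.

Guille-Escuret, C., A. Ibrahim, B. Goujaud, and I. Mitliagkas (2022). "Gradient descent is optimal under lower restricted secant inequality and upper error bound". *NeurIPS*.

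Karimi, H., J. Nutini, and M. Schmidt (2016). "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition". *ECML PKDD*.

Kong, W., J. G. Melo, and R. D. C. Monteiro (2019). "Complexity of a quadratic penalty accelerated inexact proximal point method for solving linearly constrained nonconvex composite programs". *SIAM J. Optim.* 29.

Lan, G. and Y. Ouyang (2022). "Accelerated gradient sliding for structured convex optimization". *Comput. Optim. Appl.* 82.

Li, H., Y. Tian, J. Zhang, and A. Jadbabaie (2021). "Complexity lower bounds for nonconvex-strongly-concave min-max optimization". *NeurIPS*.

Li, L., K. Deng, J. Hu, and C. Cui (2026). "Dual-accelerated linearized augmented Lagrangian method with a constant penalty for nonconvex composite optimization". arXiv:2611.40934.

Li, M. and P. Grigas (2026). "Direct spectral acceleration of first-order methods for saddle point problems with bilinear coupling". arXiv:2602.23727.

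Lin, Q., R. Ma, and Y. Xu (2022). "Complexity of an inexact proximal-point penalty method for constrained smooth non-convex optimization". *Comput. Optim. Appl.* 82.

Liu, W., Q. Lin, and Y. Xu (2023). "First-order methods for affinely constrained composite non-convex non-smooth problems: lower complexity bound and near-optimal methods". arXiv preprint.

Nemirovsky, A. (1992). "Information-based complexity of linear operator equations". *J. Complexity* 8.

Salim, A., L. Condat, D. Kovalev, and P. Richtárik (2022). "An optimal algorithm for strongly convex minimization under affine constraints". *AISTATS*.

Yue, P., C. Fang, and Z. Lin (2023). "On the lower bound of minimizing Polyak–Łojasiewicz functions". *COLT*.

Zhang, S., J. Yang, C. Guzmán, N. Kiyavash, and N. He (2021). "The complexity of nonconvex-strongly-concave minimax optimization". *UAI*.
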